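# Direct Preconditioning Can Make Temporal Difference Learning Exponentially Slow

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a finite, rapidly mixing, on-policy problem with $n$ features, noiseless rewards and TD matrix $-I$, on which Newton TD and Zap TD, run without projection or regularization, have exponentially long transients. With step-sizes $1/t$ for the parameter and $t^{-\rho}$ for the matrix, $1/2<\rho<1$, with high probability the error settles below its initial value only after $\exp\Theta(n^{1/\rho}(\log n)^{1-1/\rho})$ transitions. Applying the same matrices and step-sizes to the residual takes $\tilde O(n^{1/\rho})$ transitions. With step-sizes $g/t$ and $h/t$, $h\ge1$, the delay is $\exp\Theta(n\log n)$ unless the recursion is exactly a weighted LSTD.

## 1. Direct and Residual Preconditioned TD Algorithms

Yao and Liu (2008) precondition an averaged residual of TD learning. Yao, Bhatnagar and Szepesvári (n.d.) move the preconditioner to the TD-update and prove that the resulting Newton TD (NTD) algorithm converges almost surely. We show that this move can cost exponentially many samples, so their theorem cannot be strengthened to a polynomial finite-sample guarantee.

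A Markov chain $s_t$ produces features $\phi_t=\phi(s_t)\in\mathbb R^n$ and rewards $r_t$. For a discount factor $\gamma\in(0,1)$, put $\psi_t=\phi_t-\gamma\phi_{t+1}$ and $\delta_t=r_t-\psi_t^T\theta_t$. The target $\theta^*$ solves $A\theta^*+b=0$, where $A=-E[\phi_t\psi_t^T]$ and $b=E[\phi_tr_t]$ in steady state. These are estimated by

$$A_{t+1}=(1-\beta_t)A_t-\beta_t\phi_t\psi_t^T,\qquad b_{t+1}=(1-\beta_t)b_t+\beta_t\phi_tr_t.\tag{1}$$

For $j\in\{0,1\}$, the direct and residual algorithms are, respectively,

$$\theta_{t+1}=\theta_t-\alpha_tA_{t+j}^{-1}\delta_t\phi_t,\tag{2}$$

$$\theta_{t+1}=\theta_t-\alpha_tA_{t+j}^{-1}(A_{t+j}\theta_t+b_{t+j}).\tag{3}$$

With $j=0$, (2) is NTD. With $j=1$, it is the Zap algorithm of Devraj and Meyn (2017) applied to TD(0), which we call Zap TD. They show that $j=1$ and $\alpha_t=\beta_t=1/t$ give LSTD (Bradtke & Barto, 1996). They recommend $\alpha_t=1/t=o(\beta_t)$, which retains the optimal asymptotic covariance and whose ODE suggests a transient close to that of Newton's method. Chen et al. (2020) prove convergence of a regularized version with $\beta_t=\alpha_t^\rho$. These results are asymptotic, and we know of no published finite-sample analysis of (2) with unequal step-sizes.

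Exponential transients are known for stochastic gradient descent whose first steps exceed the stability threshold (Moulines & Bach, 2011; Yang et al., 2023). Our example has a different cause. The matrix starts at its exact value, and for $\rho<1$ the steps may be so small that freezing the matrix gives fast convergence. The growth of $A_t^{-1}$ under forgetting resembles estimator windup in adaptive control (Åström & Wittenmark, 1995). We show that its effect on $\theta_t$ compounds, even when the current sample is included in the matrix.

*Table 1.* Time after which the error stays below half its initial value, with probability $1-o(1)$, on the chain of Section 2 with $\kappa=2n$. Here $1/2<\rho<1$, $g>0$ and $h\ge1$. The clock starts at a constant, except for TD(0), where it starts at $Cn$.

| Alg | Place | $\alpha_t,\ \beta_t$ | Time |
|---|---|---|---|
| NTD, Zap TD | TD update | $1/t,\ t^{-\rho}$ | $\exp\Theta(n^{1/\rho}(\log n)^{1-1/\rho})$ |
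| (3) | Residual | $1/t,\ t^{-\rho}$ | $\tilde O(n^{1/\rho})$ |
| NTD | TD update | $g/t,\ h/t$ | $\exp\Theta(n\log n)$ |
| Zap TD, $g\ne h$ | TD update | $g/t,\ h/t$ | $\exp\Theta(n\log n)$ |
| Zap TD, $g=h$ (LSTD) | TD update | $h/t,\ h/t$ | $O(n)$ |
| TD(0) | TD update | $1/t$, none | $\tilde O(n)$ |

## 2. The Newton TD Algorithm on a Well-Conditioned Chain

Fix $K>1$ and let $2n\le\kappa\le n^K$. Put $p=n/\kappa$ and $m=\lceil\kappa^3\rceil$. Take the Prouhet–Thue–Morse signs $(d_1,\dots,d_4)=(1,-1,-1,1)$, which annihilate affine sequences, and define

$$x_1=2,\qquad x_{i+1}=(x_i-d_i/x_i)/\gamma\quad(1\le i\le4),\qquad x_6=0,\qquad d_5=x_5^2.$$

Then $x_2,x_5\ge3/2$ and $x_3,x_4\ge2$. In particular $d_5>2$, and $x_i(x_i-\gamma x_{i+1})=d_i$ for $1\le i\le5$.

The chain has an idle state $o$ with $\phi(o)=0$. It stays there with probability $1-p$ and otherwise begins an *excursion*. An excursion draws $u\in\{-1,1\}^n$ and $\xi\in\{1+k/m:0\le k<m\}$ independently and uniformly. It visits the states $(1,u,\xi),\dots,(5,u,\xi)$ in order and returns to $o$. The features are

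$$\phi(i,u,\xi)=x_iv,\qquad v=\sqrt{\lambda\xi}\,u,\qquad \lambda=\frac{1+5p}{p\,d_5E\xi}.$$

The rewards are $r_t=\psi_t^T\theta^*$ for an arbitrary unit vector $\theta^*$, so the value function is exactly $\phi^T\theta^*$.

The chain has exponentially many states, but it mixes in constant time: from any state it is at $o$ five steps later with probability at least $1/32$. Each of the five stages has stationary probability $p/(1+5p)$, and $\sum_id_i=d_5$. Hence

$$A=-I,\qquad D:=E[\phi_t\phi_t^T]=d_5^{-1}\Big(\sum_ix_i^2\Big)I.$$

The largest squared feature norm is of order $\kappa$. Since it is at least $\operatorname{tr}D$, the choice $\kappa=2n$ makes it as small as possible up to a constant.

Define

$$T=\begin{cases}(\kappa/\log\kappa)^{1/\rho},&\rho<1,\\ \kappa,&\rho=1,\end{cases}\qquad \Lambda=pT\log\kappa=\begin{cases}n(\kappa/\log\kappa)^{1/\rho-1},&\rho<1,\\ n\log\kappa,&\rho=1.\end{cases}$$

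Our assumptions on the algorithm are as follows.

**(B1)** For $t\ge t_0$, $\alpha_t=g/t$ and $\beta_t=h/t^\rho$, where $g>0$, $h\ge1$ and $\rho\in(1/2,1]$ are fixed and $\beta_{t_0}<1$. Initially $A_{t_0}=-I$ and $\theta_{t_0}=b_{t_0}=0$.

**(B2)** The chain starts at $s_{t_0}=o$. If $\rho<1$, then $t_0\le T/\log\kappa$. If $\rho=1$, then $t_0\le\kappa n^{-2/3}$.

**(B3)** If $j=1$ and $\rho=1$, then $g\ne h$.

For $\rho<1$, (B1) satisfies the step-size assumption (A1) of Yao et al. The starting time $t_0$ acts as an offset in the step-sizes. Any offset $t_0\le n^k$, $k\ge1$, satisfies (B2) for $\kappa=n^{k+1}$ and large $n$. Thus no polynomial offset chosen from the dimension alone avoids the lower bound. (B3) excludes only the case in which (2) is a weighted LSTD.

Norms are Euclidean or the induced operator norm. Positive constants $c,C$ may change from line to line and depend only on $\gamma,g,h,\rho,K$. Limits are taken as $n\to\infty$, uniformly in $\kappa,t_0,\theta^*$, and $O_P$ denotes a bound in probability. Write $e_t=\theta_t-\theta^*$.

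**Theorem 1** (Exponential transient). *On the chain above, under (B1)–(B3), the following hold with probability $1-o(1)$. All $A_t$ are invertible, $\sup_t\|A_t\|$ and $\sup_t\|A_t^{-1}\|$ are finite, and the iterates of (2) satisfy*

$$e^{c\Lambda}\,t^{-g}\le\|\theta_t-\theta^*\|\le e^{C\Lambda}\,t^{-g}\qquad\text{for all }t\ge C\kappa^{1/\rho}.$$

So the boundedness assumption (A2) of Yao et al. holds on this event, yet the error exceeds its initial value until time $e^{\Theta(\Lambda)}$. If independent symmetric noise is added to the rewards, $e_t$ changes by a conditionally symmetric vector. The lower bound then holds at each such $t$ with probability at least $1/2-o(1)$. The theorem does not cover projection, restarts, regularized inverses, more slowly decreasing $\alpha_t$, or offsets beyond (B2).

*Proof.* We first compute the effect of one excursion. We then show that the error grows to $e^{\Theta(\Lambda)}$ by time $O(T)$, changes little until time $O(\kappa^{1/\rho})$, and decays as $t^{-g}$ afterwards.

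**Step 1: weights.** Put $\pi_{t_0}=1$, $\pi_{t+1}=\pi_t/(1-\beta_t)$ and $w_t=\beta_t\pi_{t+1}=\pi_{t+1}-\pi_t$. Let $M_t=-A_t$ and $W_t=\pi_tM_t$. Then $W_{t_0}=I$ and

$$W_{t+1}=W_t+w_t\phi_t\psi_t^T,\qquad e_{t+1}=e_t-\eta_tw_tW_{t+j}^{-1}\phi_t\psi_t^Te_t,\tag{4}$$

where $\eta_t=(\alpha_t/\beta_t)(1-\beta_t)^{1-j}\le g/h$. We have $\pi_t\ge t/t_0$ and $\log\pi_t\le C\sum_{k<t}\beta_k$. Also

$$\frac{w_{t+1}}{w_t}=\frac{t^\rho}{(t+1)^\rho-h}=:1+\varepsilon_t,\qquad 0\le\varepsilon_t\le C\beta_t,\qquad|\varepsilon_{t+1}-\varepsilon_t|\le C\beta_t/t.$$

In particular, $w_t$ is nondecreasing.

**Step 2: one excursion.** Call $\tau$ a *start* if $s_\tau$ is the first state of an excursion. Call $t$ *quiet* if it is a start or $s_t=o$. At a start, abbreviate $W=W_\tau$, $e=e_\tau$, $e'=e_{\tau+5}$, $w=w_\tau$, $\alpha=\alpha_\tau$ and $\beta=\beta_\tau$, and put $\eta=\alpha/\beta$. Then

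$$W_{\tau+i}=W+z_ivv^T,\qquad z_i=\sum_{k=1}^id_kw_{\tau+k-1},\qquad z_0=0.$$

Step 1 gives

$$z_1=w,\quad z_2=-\varepsilon_\tau w,\quad z_3=-w(1+O(\beta)),\quad z_4=\varepsilon_{\tau+2}w_{\tau+2}-\varepsilon_\tau w=O(\beta^2w).\tag{5}$$

Moreover $z_5=d_5w(1+O(\beta))$, and $z_5\ge w$ by monotonicity of the weights and $d_5>2$. Define

$$\overline W_t=I+\sum_{\text{starts }\tau<t}z_5(\tau)v_\tau v_\tau^T.$$

At quiet times $W_t=\overline W_t$, which is symmetric and satisfies $W_t\succeq I$.

Let $G_0=\lambda u^TW^{-1}u$ and $G=v^TW^{-1}v=\xi G_0$. Put $z_i'=z_{i-1+j}$ and $y_i=z_i'-\eta_{\tau+i-1}d_iw_{\tau+i-1}$. Since $W_{\tau+i}^{-1}v=W^{-1}v/(1+z_iG)$, all five updates are parallel to $W^{-1}v$. The $i$th multiplies the inner product of the error with $v$ by

$$f_i=\frac{1+y_iG}{1+z_i'G}.$$

With $f=f_1\cdots f_5$, it follows that

$$e'=e+\frac{f-1}{G}W^{-1}vv^Te,\qquad e'^TWe'=e^TWe+(f^2-1)\frac{(v^Te)^2}{G}.\tag{6}$$

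Let $V=e^TWe$ and $V'=e'^TW_{\tau+5}e'$. Using $(v^Te)^2\le GV$, we obtain

$$\min(1,f^2)\le V'/V\le\max(1,f^2)(1+z_5G),\qquad V'\ge wf^2(v^Te)^2.\tag{7}$$

Up to an additive $O(\beta)$ in each entry,

$$\frac{(y_1,\dots,y_5)}w=\begin{cases}(-\eta,\ 1+\eta,\ \eta,\ -1-\eta,\ -d_5\eta),&j=0,\\(1-\eta,\ \eta,\ \eta-1,\ -\eta,\ d_5(1-\eta)),&j=1.\end{cases}$$

Since $\rho>1/2$, we have $\beta/\eta\to0$ as $\tau\to\infty$. If $j=1$, (B3) keeps $\eta$ away from $1$ for large $\tau$. So there is a constant $t_*$ such that, for $\tau\ge t_*$, every $i$ satisfies $|y_i|\ge c|z_i'|$ and $|y_i|\ge c\eta w$. One of the $z_i'$ is $z_4=O(\beta^2w)$. Therefore

$$\bar f:=\prod_{i=1}^5\frac{1+|y_i|G_0}{1+|z_i'|G_0}\ge c\max\{1,\min(\eta wG_0,\eta/\beta^2)\}\qquad(\tau\ge t_*).\tag{8}$$

The amplitude $\xi$ makes $|f|$ comparable to $\bar f$. For real $q$, let $X(q)=\big|\log(|1+q\xi|/(1+|q|))\big|$. Then

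$$P(X(q)>x)\le10e^{-x}+1/m.\tag{9}$$

This is trivial for $x\le\log10$. For larger $x$, the event forces $|q|>1/4$ and $|\xi+1/q|<5e^{-x}$, which gives the bound.

Let $Z$ be the sum of the ten variables $X(y_iG_0)$ and $X(z_i'G_0)$. Then $e^{-Z}\le|f|/\bar f\le e^Z$. Call the excursion *regular* if all ten are at most $\log m$. Conditionally on the past and on $u$, (9) gives

$$P(\text{not regular})\le110/m,\qquad E[Z;\text{regular}]\le C.$$

In a regular excursion all matrices are invertible and $f\ne0$.

**Step 3: bounds on the matrices.** The chain visits $o$ at least once in every six steps. Hence the number of starts in a long interval of length $L$ lies between two binomial variables with $\lfloor L/7\rfloor$ and $L$ trials and success probability $p$. By Chernoff's bound, it lies in $[pL/8,2pL]$ except with probability $2e^{-cpL}$.

The sign vectors are independent of the starting times. For $N\ge Cn$ independent uniform sign vectors, $\frac N2I\preceq\sum uu^T\preceq2NI$ except with probability $2e^{-cN}$ (Vershynin, 2012, Theorem 5.39). A union bound gives a constant $C_0$ such that, with probability $1-o(1)$:

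1. For all $t\ge t_0$ and integers $L\ge C_0(n+\log t)/p$, the starts in $[t,t+L)$ satisfy $cLI\preceq\sum vv^T\preceq CLI$.
2. The interval $J=[T/2048,T/1024]$ contains at least $cpT$ starts, and every subinterval of $[t_0,T]$ of length at most $\kappa/8$ contains at most $n/4$ starts.

Assume these hold, and let $B=\lceil2C_0\kappa\rceil$. For $t\le\kappa^3$, cover $[t_0,t)$ by consecutive blocks of length $B$. Except in the last two blocks, each weight is at most the average weight of the next block. In the last two, the weights before $t$ are at most $w_t$. Property 1 yields

$$\|\overline W_t\|\le C(\pi_t+\kappa w_t)\le C\kappa\pi_t\qquad(t\le\kappa^3).\tag{10}$$

If $C_0(n+\log t)/p\le L\le\min(t/4,t-t_0)$, property 1 also yields

$$\overline W_t\succeq cLw_{t-L}I\succeq c\pi_tL\beta_te^{-CL\beta_t}I.$$

Set $T_2=\lceil(C_2\kappa)^{1/\rho}\rceil$, with $C_2$ a large constant. Taking $L=\lfloor t^\rho/4\rfloor$ gives

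$$\|M_t^{-1}\|\le C_3\qquad(t\ge T_2\text{ quiet}),\tag{11}$$

where $C_3$ does not depend on $C_2$.

If $\rho=1$, set $T_1=T_2$. If $\rho<1$, set $T_1=\lceil C_1T\rceil$ and $\nu=(1/\rho-1)/4$. In the latter case $c\le B\beta_t\le CC_1^{-\rho}\log\kappa$ on $[T_1,T_2)$. Taking $L=B$ and $C_1$ large gives

$$\|M_t^{-1}\|\le C\kappa^\nu\qquad(T_1\le t<T_2\text{ quiet}).\tag{12}$$

Since $T_2/m\to0$, all excursions starting before $T_2$ are regular with probability $1-o(1)$. We work on the intersection of these events. In expectations, we omit the first irregular excursion before $T_2$ and everything after it, and we stop at the first quiet time violating (11) or (12). Nothing is omitted on the intersection. Let $t_i$ be the first quiet time at or after $T_i$, for $i=1,2$.

**Step 4: growth before $T_1$.** Consider a start $\tau\in J$, and put $\tau'=\max(t_0,\tau-\lfloor\kappa/8\rfloor)$. Let $\Pi$ project onto the orthogonal complement of the sign vectors of the starts in $[\tau',\tau)$. Call the excursion *favourable* if

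$$(u^Te)^2\ge\|e\|^2/2\qquad\text{and}\qquad\|\Pi u\|^2\ge\operatorname{rank}\Pi-n/4.$$

Given the past, the first condition has probability at least $1/12$, by the Paley–Zygmund inequality and $E(u^Te)^4\le3\|e\|^4$. The second fails with probability at most $32/n$, since $\operatorname{Var}(u^T\Pi u)\le2n$. Apply Azuma's inequality to the first $\lfloor cpT\rfloor$ excursions from time $T/2048$ onwards, counting omitted ones as favourable. With property 2, it shows that $J$ contains at least $cpT$ favourable starts with probability $1-o(1)$.

For a favourable excursion, $\|\Pi u\|^2\ge n/2$. Since $\Pi W\Pi=\Pi\overline W_{\tau'}\Pi$, the Cauchy–Schwarz inequality gives

$$G_0\ge\lambda\frac{\|\Pi u\|^4}{u^T\Pi W\Pi u}\ge\frac{c\kappa}{\|\overline W_{\tau'}\|}.$$

There are two cases.

- If $\rho=1$, then $\tau'=t_0$, $\overline W_{\tau'}=I$, $\kappa\beta\ge1$ and $\eta$ is constant. By (B2), $\eta wG_0\ge c\pi_\tau\ge c\tau/t_0\ge cn^{2/3}$.
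- If $\rho<1$, then $\tau'=\tau-\lfloor\kappa/8\rfloor$ and $\kappa\beta\ge32\log\kappa$. Thus $\pi_\tau/\pi_{\tau'}\ge c\kappa^4$. By (10) and $\tau\le\kappa^2$, we get $\eta wG_0\ge c\alpha\pi_\tau/\pi_{\tau'}\ge c\kappa^2$.

In both cases $\eta/\beta^2\ge c\tau^{3\rho-1}\ge c\tau^\rho\ge c\kappa/\log\kappa$. So (8) gives $\bar f\ge cn^{2/3}$. Also $V\le C\kappa w\|e\|^2$, by (10) and $\kappa\beta\ge1$, while $(v^Te)^2\ge c(\kappa/n)\|e\|^2$. By (7), a favourable excursion satisfies

$$V'/V\ge ce^{-2Z}n^{1/3}.$$

Every other excursion with $\tau\ge t_*$ has $V'/V\ge ce^{-2Z}$, by (7) and (8). The boundedly many excursions before $t_*$ have $\bar f\ge(1+C\kappa)^{-5}$.

Each time is a start with probability at most $p$. Hence both the number of starts before $T_1$ and the sum of their $Z$ values are $O_P(pT)$. Since $V=1$ initially and $\log n\ge K^{-1}\log\kappa$,

$$\log(e_{t_1}^TW_{t_1}e_{t_1})\ge cpT\log n-O_P(pT)-C\log\kappa\ge c\Lambda$$

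with probability $1-o(1)$.

For the opposite bound, $|y_i|\le Cz_5$ gives $\bar f\le C(1+z_5G)^5$, so $V'/V\le Ce^{2Z}(1+z_5G)^{11}$. The factors $1+z_5G$ multiply to $\det W_{t_1}\le(C\kappa\pi_{t_1})^n$. Step 1 gives $\log(\kappa\pi_{t_1})=O(\Lambda/n)$, so the logarithm above is at most $C\Lambda$. Finally, $I\preceq W_{t_1}\preceq C\kappa\pi_{t_1}I$. Thus, with probability $1-o(1)$,

$$c\Lambda\le\log\|e_{t_1}\|\le C\Lambda.\tag{13}$$

**Step 5: from $T_1$ to $T_2$.** This period is empty unless $\rho<1$. It contains $O_P(pT_2)$ starts. By (9), only $O_P(pT_2\kappa^{-\nu})$ of them have $|1+z_i'G|<\kappa^{-\nu}$ for some $i$. Call these exceptional.

In any other excursion, (12) bounds the relative change of the error at each step by $C\alpha\kappa^{1+2\nu}\le\kappa^{-\nu}$.

In an exceptional excursion, regularity and (12) give $|\log|f||\le C\log\kappa$. By (10) and (12), $W$ has condition number at most $C\kappa^{1+\nu}$. So (6) shows that $\log\|e\|$ changes by at most $C\log\kappa$.

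The total change is $O_P(pT_2\kappa^{-\nu}\log\kappa)$. This is negligible compared with $\Lambda$, because $pT_2\le C\Lambda\log\kappa$. Hence (13) also holds at $t_2$.

**Step 6: decay after $T_2$.** For a start $\tau\ge T_2$, (11) bounds both $|z_i|G$ and $\alpha\pi_\tau G$ by $C\kappa\beta$, with $C$ independent of $C_2$. Choose $C_2$ so large that $|z_i|G\le1/2$ and each step changes the error by at most one twentieth of its norm. We have $f_i=1-\alpha\pi_\tau Gd_i(1+O(\kappa\beta))$, and (6) becomes

$$e'=e-\alpha(d_5+O(\kappa\beta))M_\tau^{-1}vv^Te.$$

Put $\hat e_\tau=e_\tau/\|e_\tau\|$, $a_1=\hat e_\tau^TM_\tau^{-1}v$ and $a_2=\hat e_\tau^Tv$. Let $Y_\tau=\log(\|e'\|/\|e\|)$ at starts and $Y_\tau=0$ otherwise. For $\|x\|\le1/2$ we have $\log\|\hat e_\tau+x\|=\hat e_\tau^Tx+O(\|x\|^2)$. At a start, therefore,

$$Y_\tau=-\alpha d_5a_1a_2+O\big(\kappa\alpha\beta(a_1^2+a_2^2)\big).$$

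The conditional fourth moments of $a_1,a_2$ are $O(p^{-2})$, and $pd_5E[vv^T]=(1+5p)I$. Let $\mathcal F_t$ be the history through $s_t$, and put $\chi_\tau=(1+5p)1\{s_{\tau-1}=o\}$. When $s_{\tau-1}=o$, both $e_\tau$ and $M_\tau$ are determined by $\mathcal F_{\tau-1}$. Consequently

$$E[Y_\tau\mid\mathcal F_{\tau-1}]=-\alpha_\tau\chi_\tau\hat e_\tau^TM_\tau^{-1}\hat e_\tau+O(\kappa\alpha_\tau\beta_\tau),\qquad E[Y_\tau^2\mid\mathcal F_{\tau-1}]\le C\alpha_\tau^2/p.$$

The remainders and the second moments have bounded sums over $\tau\ge T_2$. By Doob's inequality, uniformly in $t$,

$$\sum_{\tau=T_2}^tY_\tau=-\sum_{\tau=T_2}^t\alpha_\tau\chi_\tau\hat e_\tau^TM_\tau^{-1}\hat e_\tau+O_P(1).\tag{14}$$

Let $H_k=H(s_k,s_{k+1})$ be vector valued, with norm at most one and stationary mean zero. Uniform mixing makes its correlations decay geometrically, so $E\|\sum c_kH_k\|^2\le C\sum c_k^2$ for deterministic $c_k$. We use this twice.

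First, $M_t-I=\sum_{k<t}(w_k/\pi_t)(\phi_k\psi_k^T-I)$. The coefficients sum to at most one and are at most $\beta_{t-1}$. Using the Frobenius norm gives $E\|M_t-I\|\le C\kappa\sqrt{\beta_t}$. By (11), replacing the quadratic forms in (14) by $1$ has expected total absolute cost at most

$$C\sum_{\tau\ge T_2}\alpha_\tau\min(1,\kappa\sqrt{\beta_\tau})=O(\log\kappa).$$

Second, $R_t=\sum_{\tau=T_2}^t(\chi_\tau-1)$ satisfies $|R_t|\le Ct$ and $E|R_t|\le C\sqrt t$. Summation by parts shows that replacing $\chi_\tau$ by $1$ costs $O_P(1)$, uniformly in $t$.

An unfinished excursion changes the norm by a bounded factor. Hence, uniformly in $t\ge t_2$,

$$\log\|e_t\|=\log\|e_{t_2}\|-g\log t+O_P(\log\kappa).$$

Since $\log\kappa=o(\Lambda)$, Step 5 gives the stated bounds. Finally, $\|A_t\|\le C\kappa$ always, and $\|A_t^{-1}\|\le C$ for $t\ge t_2$ by (11) and $|z_i|G\le1/2$. The finitely many earlier matrices are invertible by regularity. $\square$

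## 3. The Residual Algorithm, LSTD and TD(0)

The same data are easy for the neighbouring algorithms.

**Theorem 2** (Polynomial bounds). *On the same chain, under (B1)–(B2), each of the following holds with probability $1-o(1)$.*

*(a) For $j\in\{0,1\}$ and $g'=\min(g,1)$, the residual algorithm (3) satisfies $\|e_t\|\le C(\kappa^{1/\rho}/t)^{g'}\log^2t$ for all $t\ge C\kappa^{1/\rho}$.*

*(b) If $j=\rho=1$ and $g=h$, then (2) gives the weighted LSTD estimate $\theta_t=-A_t^{-1}b_t$, and $\|e_t\|\le Ct_0/t$ for all $t\ge C\kappa$.*

*(c) If $t_0\ge C\kappa$ (which (B2) allows when $\rho<1$), then (2) with the matrix frozen at $A=-I$, that is, TD(0), satisfies $\|e_t\|\le(t_0/t)^g\log n$ for all $t\ge t_0$.*

*Proof.* The matrix bounds and the regularity estimates above do not use (B3). They give $\|W_t^{-1}\|\le C/\pi_t\le Ct_0/t$ for $t\ge t_2$. At earlier quiet times $\|W_t^{-1}\|\le1$, and within an excursion

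$$\|W_{\tau+i}^{-1}\|\le\max(1,|1+z_iG|^{-1}).$$

Integrating (9) bounds the expectation of this quantity, restricted to regular excursions, by $C\log\kappa$.

From (1), $\pi_tb_t=(W_t-I)\theta^*$, so $-A_t^{-1}b_t=\theta^*-W_t^{-1}\theta^*$. Thus (3) reads $e_{t+1}=(1-\alpha_t)e_t-\alpha_tW_{t+j}^{-1}\theta^*$, and

$$\|e_t\|\le Ct^{-g'}\Big(t_0^{g'}+\sum_{k=t_0}^{t-1}k^{g'-1}\|W_{k+j}^{-1}\|\Big).$$

By Markov's inequality, the terms with $k<t_2$ sum to at most $T_2^{g'}\log^2\kappa$ with probability $1-o(1)$. The others sum to at most $CT_2^{g'}\log t$. This proves (a).

In (b), $\eta_t=1$, so (4) gives $W_{t+1}e_{t+1}=W_te_t$. Hence $e_t=-W_t^{-1}\theta^*$, which proves both claims.

For (c), apply Step 6 from time $t_0$, with $M_\tau=I$ and with $\alpha$ replacing $\beta$ in the remainders. Their sum is $O(\kappa/t_0)$, and the quadratic forms in (14) equal one. This gives $\log\|e_t\|=-g\log(t/t_0)+O_P(1)$ uniformly in $t$. $\square$

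## 4. The Largest Possible Transient

A single nearly singular $A_t$ can cause an arbitrarily large step, so a general upper bound needs a quantitative form of (A2). Define $D_{t_0}=I$ and $D_{t+1}=(1-\beta_t)D_t+\beta_t\phi_t\phi_t^T$, and put

$$N_t=\|D_t^{1/2}A_t^{-1}D_t^{1/2}\|.$$

**Theorem 3** (Upper bound for arbitrary features). *Assume (B1). Let $\phi_k\in\mathbb R^n$ be any sequence, with $r_k=\psi_k^T\theta^*$ and $\|\theta^*\|=1$. Suppose $\kappa\ge2$, $\ell\ge1$, and $\|\phi_k\|^2,N_k\le\kappa^\ell$ for $t_0\le k\le t$. Then (2) satisfies*

$$\log\|e_t\|\le Cn\log\kappa\Big(\log\kappa+\sum_{k=t_0}^t\beta_k\Big),$$

*where $C$ depends only on $\gamma,g,h,\rho,\ell$.*

*Proof.* We combine the log-determinant argument for least squares (Lai & Wei, 1982) with a pathwise form of on-policy positivity (Tsitsiklis & Van Roy, 1997). Let $S_k=\pi_kD_k$ and $\zeta_k=\det S_{k+2}/\det S_k-1$. Since $\det(I+Q)\ge1+\operatorname{tr}Q$ for $Q\succeq0$,

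$$w_k\phi_k^TS_k^{-1}\phi_k+w_{k+1}\phi_{k+1}^TS_k^{-1}\phi_{k+1}\le\zeta_k.$$

In particular $S_k\preceq S_{k+1}\preceq(1+\zeta_k)S_k$. As $N_k=\|S_k^{1/2}W_k^{-1}S_k^{1/2}\|$, (4) gives

$$\|S_{k+1}^{1/2}e_{k+1}\|\le(1+\zeta_k)^{1/2}(1+CN_{k+j}\zeta_k)\|S_k^{1/2}e_k\|.\tag{15}$$

Monotonicity of the weights and $2ab\le a^2+b^2$ give, for every $i$ and $x$,

$$x^TW_ix\ge(1-\gamma)x^TS_ix-\tfrac12w_i(x^T\phi_i)^2.$$

If $\zeta_k\le1-\gamma$, this implies $N_{k+j}\le2/(1-\gamma)$. Otherwise $\log(1+\zeta_k)\ge c$, and we use $N_{k+j}\le\kappa^\ell$. In either case the logarithm of the factor in (15) is at most $C\log\kappa\,\log(1+\zeta_k)$. Finally,

$$\sum_{k<t}\log(1+\zeta_k)\le2\log\det S_{t+1}\le2n\log(\kappa^\ell\pi_{t+1}).$$

The result follows from $S_t\succeq I$ and the bound on $\log\pi_t$. $\square$

For $t=O(\kappa^{1/\rho})$, this upper bound is $O(\Lambda\log^2\kappa)$.

Our chain satisfies its hypotheses for a constant $\ell$, on the event of Theorem 1. At quiet times $S_t\preceq CW_t$, so $N_t\le C$. Within an excursion $S_t\preceq C(W+wvv^T)$, so

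$$N_{\tau+i}\le C\max\Big\{1,\frac{1+wG}{|1+z_iG|}\Big\}\qquad(1\le i\le4).$$

This is bounded for $\tau\ge T_2$. For $\tau<T_2$, regularity bounds the fraction by $Cm(1+wG_0)/(1+|z_i|G_0)$. If $\rho=1$, or if $\tau$ is bounded by a constant, then $wG_0\le\kappa^C$. If $\rho<1$ and $\tau$ is large, then $\varepsilon_\tau\sim\beta$, and (5) gives $z_2\sim-\beta w$ and $z_4\sim2\beta^2w$. Hence $|z_i|\ge c\kappa^{-2}w$. In all cases $N_t\le\kappa^C$.

Thus, among noiseless problems satisfying these polynomial bounds, the example attains the largest possible amplification at time $\Theta(\kappa^{1/\rho})$, up to a factor $O(\log^2\kappa)$ in the exponent.

## References

Åström, K. J., & Wittenmark, B. (1995). *Adaptive control* (2nd ed.). Addison-Wesley.

Bradtke, S. J., & Barto, A. G. (1996). Linear least-squares algorithms for temporal difference learning. *Machine Learning*, *22*, 33–57.

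Chen, S., Devraj, A. M., Lu, F., Bušić, A., & Meyn, S. P. (2020). Zap Q-learning with nonlinear function approximation. *NeurIPS*. arXiv:1910.05405.

Devraj, A. M., & Meyn, S. P. (2017). Fastest convergence for Q-learning. arXiv:1707.03770.

Lai, T. L., & Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, *10*, 154–166.

Moulines, E., & Bach, F. (2011). Non-asymptotic analysis of stochastic approximation algorithms for machine learning. *NeurIPS*.

Tsitsiklis, J. N., & Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, *42*, 674–690.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed sensing: Theory and applications* (pp. 210–268). Cambridge University Press.

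Yang, J., Li, X., Fatkhullin, I., & He, N. (2023). Two sides of one coin: The limits of untuned SGD and the power of adaptive methods. arXiv:2305.12475.

Yao, H., Bhatnagar, S., & Szepesvári, C. (n.d.). Temporal difference learning by direct preconditioning. Manuscript.

Yao, H., & Liu, Z.-Q. (2008). Preconditioned temporal difference learning. *ICML-08* (pp. 1208–1215).
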